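# Discretization of Arbitrary Order and Mesh-Independent Gradient Methods for Regular Bang–Bang Control of Nonlinear Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider smooth nonlinear control-affine problems with box constraints on the control, fixed horizon and free terminal state. For every $r\ge2$ we construct a discretization on a uniform mesh of size $h$. Its feasible set is a product of copies of one planar strongly convex set, the same for all $r$. We call a bang–bang extremal regular if its switchings are transversal and its switching times are nondegenerate. Simultaneous switchings and non-commuting vector fields are allowed. Every discrete stationary point in a fixed neighborhood of a regular extremal approximates it with error $O(h^r)$. Near a regular local minimizer, the gradient projection and conditional gradient methods with suitable steps converge linearly down to this error, at a rate independent of $h$. If all extremals are regular, both methods approximate one of them to $O(h^r)$ in $O(\log(1/h))$ iterations from any starting point. Neither convexity nor knowledge of the switching structure is needed. For $C^{r+1}$ data, the exponent in the resulting cost bound is optimal among deterministic methods.

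**Keywords** Optimal control · Affine control systems · Bang–bang control · High-order discretization · Gradient methods · Mesh independence

**Mathematics Subject Classification** 49M25 · 49M37 · 49J30 · 90C26

## 1 Introduction

When the control enters a problem linearly, the optimal control usually jumps, and standard discretizations lose their order. For nonlinear dynamics, the error estimates for the control in [2, 12] concern the Euler scheme and are at most of first order. Second order was reached in [13, 16] for linear dynamics, under a commutativity condition when the cost has an integral term. The unknowns there are two moments of each control component on each mesh interval. They range over a planar set $Z$.

Veliov and Vuong [17] observed that $Z$ is strongly convex. They used this to analyze the gradient projection method (GPM) and the conditional gradient method (CGM) for the discrete problem. As they point out, their contraction factor for the GPM tends to one as $h\to0$. Moreover, it is guaranteed only down to an accuracy of order $\sqrt h$, although the scheme has accuracy $h^2$. They identify the error analysis for nonlinear systems as the main open problem of the approach.

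In this paper we solve that problem for regular bang–bang extremals, at every order, and remove both limitations. We study the problem

$$\text{minimize}\quad J(u):=\phi(x(T)) \tag{1}$$

subject to

$$\dot x=a_0(x)+\sum_{j=1}^m u^j(t)a_j(x),\qquad x(0)=x_0\in\mathbb R^n, \tag{2}$$

$$u(t)\in U:=[-1,1]^m. \tag{3}$$

Smooth time dependence and integral costs affine in $u$ are included by adding state variables.

Let the data be of class $C^{r+1}$, $r\ge2$, and let the trajectories be bounded. With $h=T/N$, we define a differentiable objective $f^h$ on $K=Z^{mN}$ and an explicit map $\Psi$ from $K$ to the admissible controls. Regular extremals are defined in Sect. 3.1. If the zeros of the switching functions are distinct and interior, regularity means that they are simple and that the Hessian of the cost with respect to the switching times is nonsingular. For all sufficiently small $h$ we prove the following.

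- Every stationary point of $f^h$ on $K$ in a fixed neighborhood of a regular extremal gives the control, the state and the adjoint with error $O(h^r)$. Such points exist if the extremal is a local minimizer (Theorem 3.1).
- Suppose that all extremals up to a given cost level are regular. From any starting point below that level, the GPM and the CGM with suitable steps approximate one of them to $O(h^r)$ in $O(\log(1/h))$ iterations (Theorem 3.2).
- Near a regular local minimizer, the error after $k$ iterations is $O(\mu^{k/2}+h^r)$. The number $\mu<1$ and the neighborhood do not depend on $h$ (Theorem 3.3).
- With nested meshes, accuracy $\delta$ near such a minimizer costs $O(\delta^{-1/r})$ operations. No deterministic method has a better worst-case exponent for $C^{r+1}$ data (Sect. 3.5).

The starting point is that the boundary of $Z$ parametrizes the bang–bang controls with at most one switch. Two moments therefore describe a regular extremal exactly, and higher order needs no further unknowns. The difficulty is to extend the problem to the interior of $Z$ differentiably and without creating false stationary points. The obvious extensions fail (Remark 3.2). We realize an interior point by a convex combination of two mirror-image one-switch controls. The resulting gradient inherits the monotonicity of the switching function and interpolates it at the switching time (Lemma 3.3). These two properties drive the proofs.

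Several ingredients are known. Truncated Volterra–Fliess series of any order were studied in [7]. Second order approximations for two non-commuting fields were constructed in [8]. The reduction to switching times is classical in second order theory [1, 10], and double switchings are treated in [14]. It yields accurate numerical methods once the switching structure has been supplied or detected [10, 11]. Variational discretization [4, 5] also places switchings off the mesh, by leaving the control undiscretized. Linear convergence of the CGM for convex problems under a growth condition goes back to Dunn [6]; see also [9]. Nonconvex problems on strongly convex sets are treated in [3, 17]. We know of no earlier control error estimate of order above two for a finite-dimensional discretization of bang–bang problems on a fixed mesh, or of order above one for nonlinear dynamics.

Section 2 analyzes the two methods on $K$ under abstract conditions. Section 3 introduces the discretization, verifies these conditions and proves the main results. Section 4 lists the cases that remain open.

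## 2 Gradient Methods on Products of Strongly Convex Sets

Let $h=T/N\le1$ and $t_i=ih$. We regard $\mathbb R^m$-valued functions on $[0,T]$ as scalar functions on $\Omega=[0,T]\times\{1,\dots,m\}$. They carry the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the pairing $\langle\sigma,u\rangle=\int_\Omega\sigma u$. Let $\mathcal U$ be the set of measurable functions $u:\Omega\to[-1,1]$.

The set $\Omega$ consists of $mN$ *cells* $\nu=[t_i,t_{i+1}]\times\{j\}$. On a cell we use the local time $s=(t-t_i)/h$ and define the moments

$$(Mu)_\nu=\Big(\int_0^1u\,ds,\ \int_0^1su\,ds\Big).$$

As $u$ ranges over $\mathcal U$, these fill the set (see [13])

$$Z=\{(\alpha,\beta):|\alpha|\le1,\ \varphi_1(\alpha)\le\beta\le\varphi_2(\alpha)\},\qquad \varphi_{1,2}(\alpha)=\frac\alpha2\mp\frac{1-\alpha^2}4. \tag{4}$$

Its two *corners* $\pm(1,\frac12)$ are the moments of the constants $\pm1$. Put $K=M\mathcal U=Z^{mN}$. For $mN>1$ this product is not itself strongly convex, so we work with its factors.

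On $H=(\mathbb R^2)^{mN}$ we use $\langle g,w\rangle=h\sum_\nu g_\nu^\top w_\nu$ and $\|w\|_1=h\sum_\nu|w_\nu|$. A gradient $g\in H$ is identified with the function equal to $g_{\nu,1}+g_{\nu,2}s$ on the cell $\nu$. Then

$$\langle g,Mu\rangle=\langle g,u\rangle,\qquad \|Mu\|_1\le\sqrt2\,\|u\|_1,\qquad|\langle g,w\rangle|\le\sqrt5\,\|g\|_\infty\|w\|_1 .$$

Let $f:K\to\mathbb R$, and let $g:K\to H$ be a computed gradient of $f$. Denote by $y(w)$ a minimizer of $\langle g(w),\cdot\rangle$ on $K$, and define the *gap*

$$G(w)=\langle g(w),w-y(w)\rangle .$$

If $w=Mu$ with $u\in\mathcal U$, then $G(w)=\int_\Omega(gu+|g|)$.

Fix $B\subset K$, $L\ge1$, $\varepsilon\in[0,Lh^2]$ and a nonempty finite set $V\subset\mathbb R$. We assume the following for every $w\in B$, writing $g=g(w)$, $y=y(w)$, $G=G(w)$.

**(C1)** We have $\|g\|_\infty\le L$, the oscillation of $g$ on each cell is at most $Lh$, and
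$$|f(w')-f(w)-\langle g,w'-w\rangle|\le L(\varepsilon+\|w'-w\|_1)\|w'-w\|_1\qquad\forall w'\in K.$$

**(C2)** For all $\ell\ge0$, $\operatorname{meas}\{|g|\le\ell\}\le L(\ell+\varepsilon+G)$. If $G\le h^2$, then $\max|g|\ge h/L$ on every cell.

**(C3)** $\operatorname{dist}(f(w),V)\le L(G+\varepsilon^2)$.

Throughout the paper, $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$. By (C1), $G\le C$.

We use a standard inequality. If $u,v$ take values in $[-1,1]$ and $gv=-|g|$, then $g(u-v)=|g||u-v|$. Hence

$$\|u-v\|_1\le2\operatorname{meas}\{|g|\le\ell\}+\ell^{-1}\langle g,u-v\rangle\qquad\forall\ell>0. \tag{5}$$

Let $g_\nu^{\max}$ and $g_\nu^{\min}$ be the extreme values of $|g|$ on the cell $\nu$, and let $G_\nu=g_\nu^\top(w_\nu-y_\nu)$.

**Lemma 2.1** *For $w\in B$ and every cell $\nu$,*

$$g_\nu^{\max}|w_\nu-y_\nu|^2\le64\,G_\nu,\qquad \|w-y\|_1\le C(\sqrt G+\varepsilon). \tag{6}$$

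*Proof* Choose $u,v\in\mathcal U$ with $Mu=w$ and $Mv=y$. Then $gv=-|g|$. An affine function on $[0,1]$ with $g_\nu^{\max}>0$ satisfies $\operatorname{meas}\{|g|\le\ell\}\le4\ell/g_\nu^{\max}$. Applying (5) on one cell and minimizing over $\ell$ gives the first inequality. The second follows from (5) and (C2) with $\ell=\sqrt G$, or with $\ell\to0$ if $G=0$. □

The first inequality in (6) is the form in which we use the strong convexity of $Z$.

### 2.1 The Gradient Projection Method

**Algorithm GPM.** Given $w_k\in K$ and $\eta_k\in(0,1]$, set

$$\lambda_k=\frac{\eta_k}{h+\sqrt{G(w_k)}},\qquad w_{k+1}=P_K\big(w_k-\lambda_kg(w_k)\big).$$

The projection $P_K$ acts on each cell as the Euclidean projection onto $Z$. Unlike the steps in [17], the steps $\lambda_k$ become as large as $1/h$ in order when the gap is small.

**Proposition 2.1** *There are $\bar\eta,c,C>0$, depending only on $L,m,T$, such that a step $w\mapsto w^+$ from $w\in B$ with parameter $\eta\le\bar\eta$ satisfies*

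$$f(w^+)\le f(w)-c\eta\,G(w)+C\varepsilon^2,\qquad\|w^+-w\|_1\le C\eta^{1/3}. \tag{7}$$

*Proof* Put $\rho=h+\sqrt G$, $\lambda=\eta/\rho$, $d=w^+-w$, $D_\nu=-g_\nu^\top d_\nu$ and $D=h\sum_\nu D_\nu$. Then $D\le G\le\rho^2$. The projection inequality gives $D_\nu\ge|d_\nu|^2/\lambda$.

*Step 1: $D\ge c\eta G$.* The point $w_\nu^+$ minimizes $g_\nu^\top(z-w_\nu)+|z-w_\nu|^2/(2\lambda)$ over $z\in Z$. Compare it with $w_\nu+t(y_\nu-w_\nu)$, where $t=\min\{1,\lambda g_\nu^{\max}/64\}$. By (6),

$$D_\nu\ge\tfrac12\min\{1,\lambda g_\nu^{\max}/64\}\,G_\nu .$$

It thus suffices to find a constant $\gamma>0$ such that the cells with $g_\nu^{\max}<\gamma\rho$ contribute at most half of $G=h\sum_\nu G_\nu$.

Let $\gamma\le1/(2L)$. If $G\le h^2$, there are no such cells, by (C2). If $G>h^2$, then $\rho\le2\sqrt G$ and $\varepsilon+G\le C\sqrt G$. By (C2), these cells have total length at most $C\sqrt G$. On each of them $G_\nu\le2\gamma\rho$. Their contribution is at most $C\gamma G$, and a small $\gamma$ suffices.

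*Step 2: $\sqrt2\,D_\nu\ge g_\nu^{\min}|d_\nu|$.* We may assume that $g$ does not vanish on the cell. If $w_\nu^+$ is a corner, then $d_\nu$ is the moment vector of a function $e$ of constant sign. Hence
$$D_\nu=\Big|\int_0^1ge\,ds\Big|\ge g_\nu^{\min}\int_0^1|e|\,ds\ge g_\nu^{\min}|d_\nu|/\sqrt2 .$$

Otherwise the normal cone to $Z$ at $w_\nu^+$ is orthogonal to $(1,\vartheta)$ for some $\vartheta\in[0,1]$, because $0\le\varphi_{1,2}'\le1$. This cone contains $-\lambda g_\nu-d_\nu$. Therefore $\sqrt2|d_\nu|\ge\lambda|g_{\nu,1}+g_{\nu,2}\vartheta|\ge\lambda g_\nu^{\min}$. The claim follows from $D_\nu\ge|d_\nu|^2/\lambda$.

*Step 3: $\|d\|_1\le C\eta^{1/3}\sqrt D$.* By (C1) and (C2), the cells with $g_\nu^{\min}\le\eta^{-1/3}\rho$ have total length at most $C\eta^{-1/3}\rho$. By the Cauchy–Schwarz inequality, they contribute to $\|d\|_1$ at most
$$(C\eta^{-1/3}\rho\,\lambda D)^{1/2}=C\eta^{1/3}\sqrt D .$$
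By Step 2, the other cells contribute at most $\sqrt2\,\eta^{1/3}D/\rho\le\sqrt2\,\eta^{1/3}\sqrt D$.

Finally, (C1) gives $f(w^+)-f(w)\le-D+L\varepsilon^2+2L\|d\|_1^2$. For small $\bar\eta$ this is at most $-D/2+L\varepsilon^2$, and (7) follows. □

### 2.2 The Conditional Gradient Method

**Algorithm CGM.** Given $w_k\in K$ and $\eta_k\in(0,1]$, set $w_{k+1}=w_k+\eta_k(y(w_k)-w_k)$.

**Proposition 2.2** *Proposition 2.1 also holds for the CGM.*

*Proof* By (C1) and (6),
$$f(w^+)-f(w)\le-\eta G+L\varepsilon^2+C\eta^2(G+\varepsilon^2),$$
and $\|w^+-w\|_1\le C\eta$. □

### 2.3 Convergence of the Two Methods

From now on the parameters satisfy $0<\underline\eta\le\eta_k\le\bar\eta$, and constants may depend on $\underline\eta$.

**Theorem 2.1** *Assume (C1)–(C3), and let $\{w_k\}$ be generated by the GPM or the CGM. There are $C_1,C$ and $\mu\in(0,1)$, depending only on $L,m,T,\underline\eta$ and the number of elements of $V$, with the following properties.*

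*(a) Suppose that $B$ contains all $w\in K$ with $f(w)\le f(w_0)$. If $0<\delta\le\frac12$ and $\delta\ge C_1\varepsilon$, then the first $k$ with $G(w_k)\le\delta^2$ satisfies $k\le C\log(1/\delta)$, and $w_k\in B$.*

*(b) If $V=\{\hat f\}$ and $w_0,\dots,w_{k-1}\in B$, then*
$$f(w_k)-\hat f\le\mu^k\big(f(w_0)-\hat f\big)+C\varepsilon^2 .$$

*Proof* (a) Put $f_k=f(w_k)$ and $\zeta(t)=\delta^2+\operatorname{dist}(t,V)$. Take $C_1$ large. As long as $G(w_k)>\delta^2$, (7) and (C3) give

$$f_{k+1}\le f_k-cG(w_k)\le f_k-c'\zeta(f_k),\qquad 0<c'\le1 .$$

In particular, the iterates stay in $B$.

The intervals $[f_k-c'\zeta(f_k),f_k]$ do not overlap, and by (C3) they lie within distance $C$ of $V$. Since $\zeta$ is 1-Lipschitz, the integral of $1/\zeta$ over each of them is at least $c'/2$. The integral of $1/\zeta$ over the $C$-neighborhood of $V$ is at most $C\log(1/\delta)$. This bounds the number of intervals.

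(b) Insert $G(w_k)\ge(f_k-\hat f)/L-\varepsilon^2$ into (7) and iterate. □

## 3 The Nonlinear Affine Optimal Control Problem

### 3.1 Notations and Assumptions

The following assumption is in force throughout this section.

**Assumption A** For an integer $r\ge2$, the functions $\phi,a_0,\dots,a_m$ are of class $C^{r+1}$. The solutions of (2) for $u\in\mathcal U$ exist on $[0,T]$ and lie in a common compact set.

After multiplication by a cut-off function, we may suppose that the data have compact support. Write $a^v=a_0+\sum_jv^ja_j$ for $v\in U$. For $u\in\mathcal U$, let $x[u]$ solve (2), and let $p[u]$ solve

$$\dot p=-Da^{u(t)}(x)^\top p,\qquad p(T)=\nabla\phi(x(T)).$$

The switching function $\sigma[u]$ has the components $\sigma^j[u]=p^\top a_j(x)$. With $[a,b]=Db\,a-Da\,b$,

$$\dot\sigma^j[u]=p^\top[a^{u(t)},a_j](x). \tag{8}$$

In particular, $\sigma[u]$ is Lipschitz in time, uniformly in $u$. By Gronwall's inequality, the maps $u\mapsto x[u],p[u],\sigma[u]$ are Lipschitz from $L^1$ to $L^\infty$, and

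$$|J(u')-J(u)-\langle\sigma[u],u'-u\rangle|\le C\|u'-u\|_1^2. \tag{9}$$

These maps are also continuous with respect to the weak $L^2$ topology, in which $\mathcal U$ is compact. Hence $J$ and

$$\Gamma(u)=\int_\Omega\big(\sigma[u]u+|\sigma[u]|\big)\ge0$$

are weakly continuous. A control is an *extremal* if $\Gamma(u)=0$. Every local minimizer is an extremal. Balls and local minimizers in $\mathcal U$ always refer to the $L^1$ norm.

Let $\hat u$ be an extremal, with associated functions $\hat x,\hat p,\hat\sigma$. Let $U(\tau)$ be the face of $U$ on which $v\mapsto\hat\sigma(\tau)^\top v$ is minimal. Our first condition is transversality.

**(R1)** If $\hat\sigma^j(\tau)=0$, then $\hat p(\tau)^\top[a^v,a_j](\hat x(\tau))\ne0$ for all $v\in U(\tau)$.

If no other component vanishes at $\tau$, or if $a_1,\dots,a_m$ commute, this just says that the zero is simple.

Near $\tau$ we have $\hat u(t)\in U(\tau)$ almost everywhere. So (8) and (R1) make $\hat\sigma^j$ strictly monotone near each of its zeros. There are therefore finitely many zeros $(\tau_l,j_l)\in\Omega$, $l=1,\dots,q$. The times $\tau_l$ may coincide, and they may equal $0$ or $T$. Choose $\chi_l=\pm1$ such that $\chi_l\hat\sigma^{j_l}$ decreases near $\tau_l$. There, $\hat u^{j_l}(t)=\chi_l\operatorname{sign}(t-\tau_l)$.

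For small $\xi\in\mathbb R^q$ with all $\tau_l+\xi_l\in[0,T]$, let $u^\xi$ be obtained from $\hat u$ by replacing each $\tau_l$ with $\tau_l+\xi_l$. By (9),

$$\frac{\partial}{\partial\xi_l}J(u^\xi)=-2\chi_l\,\sigma^{j_l}[u^\xi](\tau_l+\xi_l). \tag{10}$$

Our second condition is nondegeneracy of the switching times.

**(R2)** There is $c_0>0$ such that, for all sufficiently small such $\xi$,
$$\sum_{l:\ 0<\tau_l+\xi_l<T}\big|\sigma^{j_l}[u^\xi](\tau_l+\xi_l)\big|\ge c_0|\xi| .$$

**Definition 3.1** An extremal is *regular* if it satisfies (R1) and (R2).

For distinct interior times $\tau_l$, (R2) means that the Hessian of $J(u^\xi)$ at $0$ is nonsingular. In general, it follows from quadratic growth.

**Lemma 3.1** *If (R1) holds and $J(u^\xi)\ge J(\hat u)+c|\xi|^2$ for small $\xi$, then (R2) holds.*

*Proof* Let $\pi(t)=J(u^{t\xi})$. The order of the switchings is the same for all $t\in(0,1]$. For each of the finitely many orders, the cost is a $C^3$ function of $\xi$, being a composition of flows. Hence $|\pi'''|\le C|\xi|^3$.

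By (10), $\pi'(0)=0$. Therefore, for small $\xi$,
$$\pi'(1)=2(\pi(1)-\pi(0))+O(|\xi|^3)\ge c|\xi|^2 .$$
Now express $\pi'(1)$ by (10), noting that $\xi_l=0$ whenever $\tau_l+\xi_l\in\{0,T\}$. □

**Remark 3.1** The linear-quadratic problems of [17] with smooth coefficients are covered. The symmetry condition there makes the controlled fields commute, and the strict bang–bang property gives (R1). Convexity at $\hat u$, together with (5), gives quadratic growth and excludes other extremals.

For $\delta_0>0$, let $I_l'$ and $I_l$ be the closed $\delta_0$- and $2\delta_0$-neighborhoods of $\tau_l$ in $[0,T]$. Put
$$\Omega'=\bigcup_lI_l'\times\{j_l\},\qquad\Omega''=\bigcup_lI_l\times\{j_l\}.$$

**Lemma 3.2** *Let $\hat u$ be regular. There are $\delta_0,\kappa,R>0$ such that every $u\in\mathcal U$ with $\|u-\hat u\|_1\le R$ satisfies*

*(i) $-\hat u\,\sigma[u]\ge\kappa$ outside $\Omega'$.*

*If also $u=\hat u$ outside $\Omega''$, then*

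*(ii) $\chi_l\dot\sigma^{j_l}[u]\le-\kappa$ almost everywhere on $I_l$, for each $l$;*

*(iii) $\|u-\hat u\|_1\le C\|u-v\|_1$, where $v=-\operatorname{sign}\sigma[u]$.*

*In particular, $\hat u$ is the only extremal in this ball.*

*Proof* Take $\delta_0$ so small that intervals $I_l$ with different centers are disjoint, and that $I_l$ contains $0$ or $T$ only if that point is its center. If $u=\hat u$ outside $\Omega''$, then $u(t)\in U(\tau_l)$ almost everywhere on $I_l$. So (ii) follows from (8) and (R1) for small $\delta_0,\kappa,R$. Decreasing $\kappa$ and $R$ gives (i).

By (i) and (ii), $v=u^\xi$ for some $\xi$. Here $\tau_l+\xi_l$ is the zero of $\sigma^{j_l}[u]$ in $I_l$, if there is one. If there is none, then $\tau_l\in\{0,T\}$ and $\xi_l=0$. In either case
$$\kappa|\xi_l|\le|\sigma^{j_l}[u](\tau_l)|\le CR .$$
Thus (R2) applies for small $R$, and it gives
$$c_0|\xi|\le q\|\sigma[v]-\sigma[u]\|_\infty\le C\|u-v\|_1 .$$
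Since $\|v-\hat u\|_1=2\sum_l|\xi_l|$, we obtain (iii).

An extremal $u$ in the ball equals $\hat u$ outside $\Omega'$, by (i). It also equals $v$, so (iii) gives $u=\hat u$. □

### 3.2 Time-Discretization of Arbitrary Order

We first work on one cell. For $\theta\in[0,1]$, let $e_\theta(s)=\operatorname{sign}(s-\theta)$ and $e_\theta^*(s)=e_\theta(1-s)$. With $\alpha=1-2\theta$, their moments are $(\alpha,\varphi_2(\alpha))$ and $(\alpha,\varphi_1(\alpha))$.

For $z=(\alpha,\beta)\in Z$, put $\theta=(1-\alpha)/2$ and $W=\varphi_2(\alpha)-\varphi_1(\alpha)=2\theta(1-\theta)$. Define

$$\omega=\frac{\beta-\varphi_1(\alpha)}W,\qquad \psi(z)=\omega e_\theta+(1-\omega)e_\theta^*. \tag{11}$$

At the corners $e_\theta=e_\theta^*$, and $\omega\in[0,1]$ is arbitrary. The function $\psi(z)$ takes values in $[-1,1]$ and has the moments $z$. Every bang–bang function with at most one switch is recovered from its moments by $\psi$.

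For a Lipschitz function $\sigma$ on $[0,1]$, define

$$b(\theta)=\int_0^1\!\!\int_0^1\sigma'\big(\theta s+(1-\theta)s'\big)\,ds\,ds',\qquad\bar\theta=\omega\theta+(1-\omega)(1-\theta),$$

and the affine function

$$(\Pi_z\sigma)(s)=\omega\sigma(\theta)+(1-\omega)\sigma(1-\theta)+b(\theta)(s-\bar\theta). \tag{12}$$

At a corner, $\Pi_z\sigma$ interpolates $\sigma$ at $0$ and $1$, whatever the value of $\omega$.

**Lemma 3.3** *The map $\psi:Z\to L^1(0,1)$ is Lipschitz. Moreover:*

*(a) The slope of $\Pi_z\sigma$ lies between the essential bounds of $\sigma'$, and*
$$\|\Pi_z\sigma\|_\infty\le5\|\sigma\|_\infty,\qquad\|\Pi_z\sigma-\sigma\|_\infty\le2\operatorname{Lip}\sigma .$$

*(b) If $z$ is the moment vector of $\pm e_\vartheta$, then $(\Pi_z\sigma)(\vartheta)=\sigma(\vartheta)$.*

*(c) $\|\Pi_z\sigma-\Pi_{z'}\sigma\|_\infty\le C\operatorname{Lip}\sigma\,|z-z'|$ for all $z,z'\in Z$.*

*(d) The coefficients of $\Pi_z\sigma$ form the gradient of $z\mapsto\int_0^1\sigma\psi(z)\,ds$ on $Z$.*

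*Proof* Since $\varphi_2'=\theta$ and $\varphi_1'=1-\theta$, away from the corners we have

$$W\,d\omega=d\beta-\bar\theta\,d\alpha,\qquad|\nabla\omega|\le\sqrt2/W. \tag{13}$$

Also $\|e_\theta-e_\theta^*\|_1=4\min\{\theta,1-\theta\}\le4W$ and $\|e_\theta-e_{\theta'}\|_1=|\alpha-\alpha'|$. So the local Lipschitz constant of $\psi$ away from the corners is at most $1+4\sqrt2$. The set $Z$ without its corners is convex, and $\psi$ is continuous at the corners. This proves the first assertion.

We have $b(\theta)=b(1-\theta)$. For $\theta<1$, integration in $s'$ gives

$$b(\theta)=\frac1{1-\theta}\int_0^1\big[\sigma(1-\theta+\theta s)-\sigma(\theta s)\big]\,ds. \tag{14}$$

Using (14) for $\theta\le\frac12$, we obtain $|b|\le4\|\sigma\|_\infty$ and $\operatorname{Lip}b\le4\operatorname{Lip}\sigma$. As $b$ is an average of $\sigma'$, (a) follows.

In (b), either $\omega=1$ and $\theta=\vartheta$, or $\omega=0$ and $\theta=1-\vartheta$. In both cases $\bar\theta=\vartheta$, and (12) gives the claim.

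For (c), write
$$(\Pi_z\sigma)(s)=\sigma(1-\theta)+b(\theta)(s-1+\theta)+\omega Q(\theta),$$
where $Q(\theta)=\sigma(\theta)-\sigma(1-\theta)+(1-2\theta)b(\theta)$. The function $Q$ vanishes at $0$ and $1$, and $\operatorname{Lip}Q\le8\operatorname{Lip}\sigma$. Hence $|Q|\le8W\operatorname{Lip}\sigma$. By (13), $\omega Q$ is Lipschitz on $Z$ with constant $C\operatorname{Lip}\sigma$. The other two terms are Lipschitz in $\theta$.

For (d), note that (14) gives $\int_0^1\sigma(e_\theta-e_\theta^*)\,ds=Wb(\theta)$. Away from the corners, (13) then yields
$$d\int_0^1\sigma\psi(z)\,ds=\big[\omega\sigma(\theta)+(1-\omega)\sigma(1-\theta)\big]d\alpha+b(\theta)\,(d\beta-\bar\theta\,d\alpha).$$
This is (12). By (c) and continuity, the formula extends to the corners. □

**Remark 3.2** A natural alternative is the pulse equal to $1$ on $[s_1,s_2]$ and to $-1$ elsewhere. As a function of the moments, the integral of $\sigma$ against this pulse is not differentiable at the corner $-(1,\frac12)$ unless $\sigma$ is affine.

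Taking $s_1\le s_2$ as unknowns restores smoothness but creates false minima. Let $J(u)=\int_0^T(\tau-t)u\,dt$, with $\tau$ the midpoint of a cell. Choose $s_1=s_2=\frac14$ on that cell and the optimal values elsewhere. This is a local minimizer in the new unknowns, at $L^1$ distance $h$ from the solution.

Applying $\psi$ and $\Pi$ on every cell defines $\Psi:K\to\mathcal U$ and $\Pi_w$. We have $M\Psi w=w$ and $\|\Psi w-\Psi w'\|_1\le C\|w-w'\|_1$. If $\hat u$ is bang–bang with finitely many switches, then $\Psi M\hat u=\hat u$ for all small $h$. Put

$$f(w)=J(\Psi w).$$

In local time, $\sigma[u]$ has Lipschitz constant $O(h)$. Thus (9) and Lemma 3.3 give $\nabla f(w)=\Pi_w\sigma[\Psi w]$ and

$$|f(w')-f(w)-\langle\nabla f(w),w'-w\rangle|\le C\|w'-w\|_1^2+Ch^2\sum_\nu|w_\nu'-w_\nu|^2\le C\|w'-w\|_1^2. \tag{15}$$

It remains to discretize the dynamics. Let $X_j$ denote differentiation along $a_j$, and put $u^0=1$. For a control $u$ given in local time, define

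$$F^h(x,u)=x+\sum_{k=1}^rh^k\sum_{j_1,\dots,j_k=0}^m(X_{j_1}\cdots X_{j_k}\mathrm{id})(x)\int_{0<s_1<\dots<s_k<1}u^{j_1}(s_1)\cdots u^{j_k}(s_k)\,ds .$$

Let $u_i$ be the restriction of $\Psi w$ to $[t_i,t_{i+1}]$. The *discrete problem* is

$$\min_{w\in K}\ f^h(w):=\phi(x_N),\qquad x_{i+1}=F^h(x_i,u_i),\quad i=0,\dots,N-1. \tag{16}$$

Its adjoint sequence is given by $p_N=\nabla\phi(x_N)$ and $p_i=\partial_xF^h(x_i,u_i)^\top p_{i+1}$. For $r=2$ and the linear-quadratic problems of [16], the iterated integrals enter only through the moments, and (16) is the scheme of that paper.

**Lemma 3.4** *The function $f^h$ is differentiable on $K$. For all $w\in K$ and $u=\Psi w$,*

$$\max_i\big(|x_i-x[u](t_i)|+|p_i-p[u](t_i)|\big)+|f^h(w)-f(w)|+\|\nabla f^h(w)-\nabla f(w)\|_\infty\le Ch^r .$$

*Proof* Let $F(x,u)$ be the exact transition map over one step, and let $x(s)$ be the corresponding trajectory in local time. Repeated use of the fundamental theorem of calculus gives

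$$F-F^h=h^{r+1}\sum_{j_1,\dots,j_{r+1}}\int_{0<s_1<\dots<s_{r+1}<1}(X_{j_1}\cdots X_{j_{r+1}}\mathrm{id})(x(s_1))\prod_{k=1}^{r+1}u^{j_k}(s_k)\,ds .$$

The coefficient functions are $C^1$. Hence $F-F^h$ and its derivatives in $x$ and in $u$ are $O(h^{r+1})$, where variations of $u$ are measured in $L^1(0,1)$. Moreover, $\partial_xF^h-I$ and $\partial_uF^h$ are $O(h)$, with Lipschitz constants $O(h)$ in $x$. The discrete Gronwall inequality gives the estimates for $x_i$, $p_i$ and $f^h$.

The recursion in (16) defines $\phi(x_N)$ as a differentiable function of $u\in L^1$. Its derivative is represented by the function $\sigma^h$ determined on each mesh interval by

$$\int_0^1(\sigma^h)^\top\delta u\,ds=h^{-1}p_{i+1}^\top\partial_uF^h(x_i,u_i)\,\delta u. \tag{17}$$

The same formula with $F$, $x[u]$ and $p[u]$ gives $\sigma[u]$. Therefore $\|\sigma^h-\sigma[u]\|_\infty\le Ch^r$.

On each cell, $\sigma^h$ is a linear combination of products of iterated integrals over $[0,s]$ and $[s,1]$, so it is Lipschitz. Lemma 3.3 yields $\nabla f^h(w)=\Pi_w\sigma^h$, and part (a) of that lemma gives the last estimate. □

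### 3.3 Applicability of the Abstract Results

We allow any computed gradient $g:K\to H$ satisfying

$$\|g(w)-\nabla f(w)\|_\infty\le\varepsilon:=C_0h^r\qquad\forall w\in K, \tag{18}$$

with $C_0$ fixed. By Lemma 3.4, $g=\nabla f^h$ is one such choice. The next proposition is the central estimate of the paper.

**Proposition 3.1** *Let $\mathcal B\subset\mathcal U$ be weakly closed. Suppose that the set $\mathcal E$ of extremals in $\mathcal B$ is nonempty and that all of them are regular. Then $\mathcal E$ is finite, and there are $L,N_0$ such that the following holds for $N\ge N_0$. Conditions (C1)–(C3) are satisfied with $B=\Psi^{-1}(\mathcal B)$ and $V=J(\mathcal E)$, and*

$$\min_{\hat u\in\mathcal E}\|\Psi w-\hat u\|_1\le L\big(\sqrt{G(w)}+\varepsilon\big)\qquad\forall w\in B. \tag{19}$$

*Proof* Condition (C1) follows from (15), (18) and Lemma 3.3(a). Fix $w\in B$ and put $u=\Psi w$. The same lemma gives $\|g-\sigma[u]\|_\infty\le Ch$, hence $|G-\Gamma(u)|\le Ch$.

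*Step 1: reduction to one extremal.* For a bang–bang control $\hat u$, the distance $\|u-\hat u\|_1=\langle\hat u,\hat u-u\rangle$ is weakly continuous on $\mathcal U$. By Lemma 3.2, the weakly compact set $\mathcal E$ is therefore discrete, and so it is finite.

Take $R$ small enough for Lemma 3.2 to apply at every point of $\mathcal E$. By compactness, $\Gamma\ge c$ on the part of $\mathcal B$ at distance at least $R$ from $\mathcal E$. There $G\ge c/2$ for small $h$, and all assertions hold once $L$ is large. We may thus assume that $\|u-\hat u\|_1\le R$ for some $\hat u\in\mathcal E$.

*Step 2: localization.* If the fields do not commute, $\sigma[u]$ need not be monotone near the switching times. We therefore introduce the control $\bar u$, equal to $u$ on $\Omega''$ and to $\hat u$ elsewhere. Put
$$\bar\sigma=\sigma[\bar u],\qquad\bar g=\Pi_w\bar\sigma .$$
By Lemma 3.2(i), $-\hat ug\ge\kappa/2$ outside $\Omega'$ for small $h$. There $gu+|g|=|g||u-\hat u|$. Consequently,

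$$\|u-\bar u\|_1\le2G/\kappa,\qquad\|g-\bar g\|_\infty\le C(\varepsilon+G). \tag{20}$$

Call a cell *inner* if it lies in some $I_l\times\{j_l\}$. For $h<\delta_0$, the other cells do not meet $\Omega'$. On them $-\hat u\bar\sigma\ge\kappa$ and, for small $h$, $-\hat u\bar g\ge\kappa/2$. On an inner cell, both $\chi_l\bar\sigma$ and $\chi_l\bar g$ decrease in $t$ at a rate of at least $\kappa$, by Lemmas 3.2(ii) and 3.3(a).

*Step 3: proof of (C2).* Lemma 3.2 gives $\operatorname{meas}\{|\bar\sigma|\le\ell\}\le C\ell$. We claim that also

$$\operatorname{meas}\{|\bar g|\le\ell\}\le C\ell\qquad\forall\ell\ge0. \tag{21}$$

For $\ell\ge h$ this follows from $\|\bar g-\bar\sigma\|_\infty\le Ch$. For $\ell<h$, every cell meeting the set in (21) lies in $\{|\bar\sigma|\le Ch\}$. There are at most $C$ such cells, all of them inner, and each contributes at most $2\ell/\kappa$. This proves (21).

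Furthermore, $\max|\bar g|\ge\kappa h/2$ on every cell. Together with (20) and $r\ge2$, these two facts give (C2).

*Step 4: proof of (19).* Let $\bar v=-\operatorname{sign}\bar g$ and $v=-\operatorname{sign}\bar\sigma$. By (5), (21) and (20),
$$c\|u-\bar v\|_1^2\le\langle\bar g,u-\bar v\rangle\le G+C(\varepsilon+G)\|u-\bar v\|_1 .$$
Hence

$$\|u-\bar v\|_1\le C(\sqrt G+\varepsilon). \tag{22}$$

We now compare $\bar v$ with $v$. They coincide outside the inner cells. Consider an inner cell $\nu$ with $\chi_l=1$; the other sign is symmetric. In local time, $\bar v=e_\vartheta$ and $v=e_{\vartheta'}$ for some $\vartheta,\vartheta'\in[0,1]$. Put $z=(M\bar v)_\nu$. By Lemma 3.3(b),(c),

$$|\bar g(\vartheta)-\bar\sigma(\vartheta)|=\big|(\Pi_{w_\nu}\bar\sigma-\Pi_z\bar\sigma)(\vartheta)\big|\le Ch\,|w_\nu-z| .$$

If $\vartheta<\vartheta'$, then $\bar g(\vartheta)\le0\le\bar\sigma(\vartheta')$, and so
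$$\bar\sigma(\vartheta)-\bar g(\vartheta)\ge\kappa h(\vartheta'-\vartheta).$$
If $\vartheta>\vartheta'$, these inequalities are reversed. In both cases the factor $h$ cancels, and $|\vartheta-\vartheta'|\le C|w_\nu-z|$. Summation over the cells gives

$$\|v-\bar v\|_1\le C\|w-M\bar v\|_1\le C\|u-\bar v\|_1. \tag{23}$$

By (20), (22) and (23), $\|\bar u-v\|_1\le C(\sqrt G+\varepsilon)$. Lemma 3.2(iii), applied to $\bar u$, and (20) now give
$$d:=\|u-\hat u\|_1\le C(\sqrt G+\varepsilon).$$

*Step 5: proof of (C3).* Since $\hat u$ is an extremal, (9) gives $J(u)-J(\hat u)\ge-Cd^2$. On the other hand, $f(M\hat u)=J(\hat u)$ for small $h$. So (C1) with $w'=M\hat u$ gives $J(u)-J(\hat u)\le G+C(\varepsilon+d)d$. With the bound on $d$, this proves (C3). □

### 3.4 Error Estimates and Convergence

A point $w\in K$ is *stationary* for (16) if $\langle\nabla f^h(w),w'-w\rangle\ge0$ for all $w'\in K$.

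**Theorem 3.1** *Let Assumption A hold, and let $\hat u$ be a regular extremal. There are $R,C,N_0$ such that the following holds for $N\ge N_0$. If $w$ is stationary for (16) and $\|\Psi w-\hat u\|_1\le R$, then $\Psi w$ is bang–bang and*

$$\|\Psi w-\hat u\|_1+\max_i\big(|x_i-\hat x(t_i)|+|p_i-\hat p(t_i)|\big)\le Ch^r. \tag{24}$$

*If $\hat u$ is a local minimizer, then (16) has a local minimizer satisfying (24). If $\hat u$ is the unique global minimizer, then every global minimizer of (16) satisfies (24).*

*Proof* Apply Proposition 3.1 to the ball of Lemma 3.2, with $g=\nabla f^h$. Stationarity means that $G(w)=0$. Then (19) and Lemma 3.4 give (24). Also $g\,\Psi w=-|g|$, and by (C2) the function $g$ does not vanish identically on any cell. So $\Psi w$ is bang–bang.

Let $\hat u$ be a local minimizer. Decrease $R$ so that $\hat u$ minimizes $J$ on the ball of radius $2R$. Every minimizer on the ball of radius $R$ is then an extremal, hence equals $\hat u$. By weak compactness, $J\ge J(\hat u)+c$ on the sphere of radius $R$.

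Let $w$ minimize $f^h$ on the compact set $\{w\in K:\|\Psi w-\hat u\|_1\le R\}$. Comparison with $M\hat u$ gives $J(\Psi w)\le J(\hat u)+Ch^r$. For small $h$, the control $\Psi w$ is thus not on the sphere, and $w$ is a local minimizer of (16).

For a unique global minimizer, the same argument applies with the sphere replaced by the weakly compact set $\{u\in\mathcal U:\|u-\hat u\|_1\ge R\}$. □

**Remark 3.3** For global minimizers, high order persists without regularity. Suppose that $\hat u$ is bang–bang with finitely many switches and that
$$J(u)\ge J(\hat u)+c\|u-\hat u\|_1^{1+k}\qquad\forall u\in\mathcal U,$$
for some $k\ge1$. Let $w$ solve (16), and put $d=\|\Psi w-\hat u\|_1$. For small $h$, Lemma 3.4 gives
$$cd^{1+k}\le(f-f^h)(w)-(f-f^h)(M\hat u)\le Ch^rd .$$
Hence $d\le Ch^{r/k}$.

In the next two theorems, $\{w_k\}$ is generated by the GPM or the CGM with a gradient satisfying (18), and $\underline\eta\le\eta_k\le\bar\eta$. The bound $\bar\eta>0$ is sufficiently small, and $\underline\eta\in(0,\bar\eta]$ is arbitrary. Neither depends on $N$.

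**Theorem 3.2** *Let Assumption A hold, let $\Lambda\ge\min J$, and suppose that all extremals with $J\le\Lambda$ are regular. There are $C_2,C,N_0$ with the following property. Let $N\ge N_0$, $J(\Psi w_0)\le\Lambda$ and $C_2h^r\le\delta\le\frac12$. Then the first $k$ with $G(w_k)\le\delta^2$ satisfies*

$$k\le C\log(1/\delta),\qquad\|\Psi w_k-\hat u\|_1\le C\delta$$

*for some extremal $\hat u$. If all extremals are regular, then $w_0\in K$ may be arbitrary.*

*Proof* Apply Proposition 3.1 to $\mathcal B=\{u\in\mathcal U:J(u)\le\Lambda\}$, which contains a global minimizer. Then use Theorem 2.1(a) and (19). For the last assertion take $\Lambda=\max J$. □

**Theorem 3.3** *Let Assumption A hold, and let the regular extremal $\hat u$ be a local minimizer. There are $R',C,N_0>0$ and $\mu\in(0,1)$ with the following property. Let $N\ge N_0$ and $\|\Psi w_0-\hat u\|_1\le R'$, and put $\Delta_0=J(\Psi w_0)-J(\hat u)$. Then, for all $k$,*

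$$\|\Psi w_k-\hat u\|_1^2+|J(\Psi w_k)-J(\hat u)|\le C\big(\mu^k\Delta_0+h^{2r}\big). \tag{25}$$

*The same estimate holds with $y(w_k)$ in place of $w_k$. If $\hat u$ is the only extremal, then $w_0\in K$ may be arbitrary.*

*Proof* Choose $R$ such that $\hat u$ is the only extremal in the ball $\mathcal B$ of radius $3R$ and minimizes $J$ there. Apply Proposition 3.1 to $\mathcal B$. By (7), we may take $\bar\eta$ so small that a step from $B$ changes $\Psi w$ by at most $R$ in $L^1$. Write
$$d_k=\|\Psi w_k-\hat u\|_1,\qquad\Delta_k=f(w_k)-J(\hat u).$$

If $d_k\le2R$, then $w_{k+1}\in B$, so $\Delta_{k+1}\ge0$. Inequality (7) then gives $G(w_k)\le C(\Delta_k+\varepsilon^2)$. With (19) and (6), we obtain

$$d_k^2+G(w_k)+\|y(w_k)-w_k\|_1^2\le C(\Delta_k+\varepsilon^2). \tag{26}$$

Suppose that $d_0,\dots,d_{k-1}\le R$. Then $d_k\le2R$, and Theorem 2.1(b) gives $\Delta_k\le\mu^k\Delta_0+C\varepsilon^2$. Since $\Delta_0\le CR'$, inequality (26) implies $d_k\le R$ when $R'$ and $h$ are small. By induction, (25) holds for all $k$.

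The estimate for $y(w_k)$ follows from (26) and (C1). If $\hat u$ is the only extremal, it is the global minimizer. In that case take $\mathcal B=\mathcal U$, and no induction is needed. □

By Remark 3.1, Theorem 3.3 applies from every starting point to the problems of [17] with smooth coefficients. This is consistent with the nearly constant CGM rates in [17, Table 2]. For the GPM, the known rates for the continuous problem with bounded steps are sublinear [15], which motivates the growing steps used here.

### 3.5 Implementation and Complexity

The control $\Psi w$ has at most $2m+1$ constant pieces on each mesh interval. The iterated integrals in (16) are therefore explicit, and $\sigma^h$ in (17) is piecewise polynomial. One forward and one backward sweep, followed by (12), give $\nabla f^h$. By Lemma 3.3(a), any other piecewise smooth approximation of $\sigma[\Psi w]$ with uniform error $O(h^r)$ may replace $\sigma^h$.

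We take $y(w)=M(-\operatorname{sign}g(w))$, with $\operatorname{sign}0=1$. Projection onto $Z$ requires at most one cubic equation [17, Sect. 3.4]. An iteration thus costs $O(N)$ operations, counting each evaluation of the data or their derivatives as one. The constant depends on $m,n,r$.

In Theorem 3.2, accuracy $\delta$ therefore costs $O(\delta^{-1/r}\log(1/\delta))$ operations. Near a minimizer, the logarithm can be removed.

**Corollary 3.1** *In the situation of Theorem 3.3, there are $k_0$ and $N_1$ with the following property. Start within distance $R'$ of $\hat u$ on the mesh with $N_1$ intervals. On each mesh perform $k_0$ iterations, halve the mesh size, and restart from the control $\Psi y(w_{k_0})$. The output on the mesh with $N$ intervals has $L^1$ error $O(N^{-r})$, and the total cost is $O(N)$.*

*Proof* The restarting control is bang–bang with at most one switch per cell. So $\Psi M$ reproduces it exactly on the finer mesh. Let $E_i$ be the value of $\Delta_0$ on the $i$-th mesh, of size $h_i$. By Theorem 3.3, both $E_{i+1}$ and the squared distance of the restarting control from $\hat u$ are at most
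$$C(\mu^{k_0}E_i+h_i^{2r}).$$
Since $J$ is bounded, this quantity is at most $(R')^2$ for large $k_0$ and $N_1$. If also $C\mu^{k_0}\le4^{-r}/2$, then $E_i/h_i^{2r}$ stays bounded. The costs on the successive meshes form a geometric series. □

The exponent $1/r$ cannot be improved. The proof uses the standard bump function argument of information-based complexity.

**Proposition 3.2** *Consider the problems*

$$\min\ x_3(2)-x_2(2),\qquad\dot x_1=1,\quad\dot x_2=u,\quad\dot x_3=x_2+A(x_1,x_2),\quad x(0)=0,\quad|u|\le1,$$

*where $A$ and its partial derivatives up to order $r+1$ are bounded by $\frac1{10}$. Each of these problems has exactly one extremal, and it is regular with $c_0=\frac12$. Any deterministic algorithm that evaluates $A$ and its derivatives at no more than $P\ge1$ points has $L^1$ error at least $cP^{-r}$ on one of them.*

*Proof* Here
$$\sigma[u](t)=1-t+\int_t^2A_{x_2}(s,x_2(s))\,ds .$$
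This function decreases at a rate of at least $0.9$ and changes sign. The extremals are therefore the controls $\operatorname{sign}(t-\tau)$ with

$$1-\tau+\int_\tau^2A_{x_2}(s,s-2\tau)\,ds=0. \tag{27}$$

The derivative of the left-hand side in $\tau$ is at most $-\frac12$. This proves uniqueness and regularity.

Run the algorithm with $A=0$, for which $\tau=1$. Divide $[\frac32,2]$ into $2P$ intervals of length $\rho=1/(4P)$. Choose $P$ of them, with left endpoints $s_i$, whose interiors contain the first coordinate of no evaluation point. Put

$$A(x_1,x_2)=\rho^{r+1}\sum_iA_1\Big(\frac{x_1-s_i}\rho\Big)A_2\Big(\frac{x_2-x_1+2}\rho\Big).$$

Here $A_1\ge0$ is smooth, nonzero and supported in $(0,1)$, while $A_2$ is smooth and compactly supported with $A_2'=1$ on $[-1,1]$. Scale $A_1$, independently of $P$, so that $A$ satisfies the derivative bounds and $|A_{x_2}|\le\rho^r/10$.

Then (27) gives $|\tau-1|\le\rho^r/20$. Hence the argument of $A_2$ stays in $[-1,1]$ in the integral in (27), and
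$$\tau-1=P\rho^{r+1}\int_0^1A_1\,ds=cP^{-r}.$$
The algorithm returns the same control for the two problems, whose solutions are at $L^1$ distance $2cP^{-r}$. □

## 4 Concluding Remarks

For regular bang–bang extremals, the strongly convex set $Z$ supports discretizations of every order for nonlinear systems. The same geometry lets the two gradient methods reach the discretization accuracy with mesh-independent constants.

The results have limits. The step bound $\bar\eta$ and the threshold $N_0$ depend on the problem. The extremal found in Theorem 3.2 need not be a minimizer. We have not tested the methods numerically.

Singular arcs, endpoint constraints and general polytopes $U$ are not treated. For multiple zeros of the switching function, we have only the estimate for global minimizers in Remark 3.3. It would be interesting to know whether moment sets of higher dimension admit a map with the properties of Lemma 3.3. Such a map could extend the analysis of stationary points to multiple zeros.

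## References

1. Agrachev, A.A., Stefani, G., Zezza, P.: Strong optimality for a bang-bang trajectory. SIAM J. Control Optim. **41**, 991–1014 (2002)
2. Alt, W., Felgenhauer, U., Seydenschwanz, M.: Euler discretization for a class of nonlinear optimal control problems with control appearing linearly. Comput. Optim. Appl. **69**, 825–856 (2018)
3. Balashov, M.V., Polyak, B.T., Tremba, A.A.: Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580 (2019)
4. von Daniels, N., Hinze, M.: Variational discretization of a control-constrained parabolic bang-bang optimal control problem. arXiv:1707.01454 (2017)
5. Deckelnick, K., Hinze, M.: A note on the approximation of elliptic control problems with bang-bang controls. Comput. Optim. Appl. **51**, 931–939 (2012)
6. Dunn, J.C.: Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. SIAM J. Control Optim. **17**, 187–211 (1979)
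7. Grüne, L., Kloeden, P.E.: Higher order numerical schemes for affinely controlled nonlinear systems. Numer. Math. **89**, 669–690 (2001)
8. Krastanov, M.I., Veliov, V.M.: High-order approximations to nonholonomic affine control systems. In: Large-Scale Scientific Computing (LSSC 2009), pp. 294–301. Springer, Berlin (2010)
9. Kunisch, K., Walter, D.: On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217 (2021)
10. Maurer, H., Büskens, C., Kim, J.-H.R., Kaya, C.Y.: Optimization methods for the verification of second order sufficient conditions for bang-bang controls. Optim. Control Appl. Methods **26**, 129–156 (2005)
11. Pager, E.R., Rao, A.V.: Method for solving bang-bang and singular optimal control problems using adaptive Radau collocation. Comput. Optim. Appl. **81**, 857–887 (2022)
12. Osmolovskii, N.P., Veliov, V.M.: Metric sub-regularity in optimal control of affine problems with free end state. ESAIM Control Optim. Calc. Var. **26**, 47 (2020)
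13. Pietrus, A., Scarinci, T., Veliov, V.M.: High order discrete approximations to Mayer's problems for linear systems. SIAM J. Control Optim. **56**, 102–119 (2018)
14. Poggiolini, L., Spadini, M.: Strong local optimality for a bang-bang trajectory in a Mayer problem. SIAM J. Control Optim. **49**, 140–161 (2011)
15. Preininger, J., Vuong, P.T.: On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions. Comput. Optim. Appl. **70**, 221–238 (2018)
16. Scarinci, T., Veliov, V.M.: Higher-order numerical scheme for linear quadratic problems with bang-bang controls. Comput. Optim. Appl. **69**, 403–422 (2018)
17. Veliov, V.M., Vuong, P.T.: Gradient methods on strongly convex feasible sets and optimal control of affine systems. Appl. Math. Optim. (2018). https://doi.org/10.1007/s00245-018-9528-3
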